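# How far the iteration bound for orthogonal matching pursuit survives inexact correlations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Under the restricted isometry property, orthogonal matching pursuit (OMP) recovers $K$-sparse signals in $O(K)$ iterations. We determine how far this extends when the least squares step is kept but the correlations are computed with a second matrix. Let $\delta<1$ bound the restricted isometry constant and $\theta\in(0,1)$ the restricted biorthogonality constant, both of order $K$ plus the number of iterations. For $K\ge2$, the worst-case number of iterations is finite exactly when $\theta^2<1-\delta^2$, the factor given by the Wielandt inequality. For fixed $\delta,\theta$ in this region it has order $K\ln^2K$. For fixed $\delta$, as $K\to\infty$ and $\theta\to0$, it is asymptotic to
$$K\Big[1+\frac{1+\delta}{1-\delta}\Big(\frac{\theta\ln K}{\pi}\Big)^2\Big].$$
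If instead the error in the correlations has restricted norm at most $\eta\le\eta_0<1-\delta$, with $\delta,\eta_0$ fixed, the count is linear in $K$ if and only if $\eta=O(1/\ln K)$. The lower bounds come from explicit real matrices.

**KEYWORDS** Compressed sensing; orthogonal matching pursuit; sensing matrix; Wielandt inequality; triangular truncation

## 1. Introduction

Suppose that a signal $x\in\mathbf C^n$ with at most $K$ nonzero entries is observed through
$$y=\Phi x,\qquad \Phi=[\phi_1,\dots,\phi_n]\in\mathbf C^{m\times n}.\tag{1}$$
OMP alternates between choosing a column by its correlation with the residual and refitting by least squares. In Table 1 the correlations are computed with a sensing matrix $\Psi=[\psi_1,\dots,\psi_n]$, as proposed by Schnass and Vandergheynst (2008). Ordinary OMP is the case $\Psi=\Phi$. Other choices describe a preconditioner or an approximate implementation of $\Phi^*$.

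**Table 1.** OMP with a sensing matrix.

| | |
|---|---|
| Input | $\Phi$, $\Psi$, $y$ and an iteration budget $N$ |
| Start | $k=0$, $T^0=\emptyset$, $\hat x^0=0$, $r^0=y$ |
| While $k<N$ and $r^k\ne0$ | choose $t^{k+1}\notin T^k$ maximizing $\lvert\psi_i^*r^k\rvert$ over $i\notin T^k$ |
| | $T^{k+1}=T^k\cup\{t^{k+1}\}$ |
| | $\hat x^{k+1}=\arg\min\{\lVert y-\Phi u\rVert_2:\operatorname{supp}(u)\subset T^{k+1}\}$ |
| | $r^{k+1}=y-\Phi\hat x^{k+1}$, $k=k+1$ |
| Output | $\hat x^k$ |

Guarantees for OMP are usually stated through the restricted isometry constant
$$\delta_s=\max_{|S|\le s}\|\Phi_S^*\Phi_S-I\|.$$
The sharp condition for recovery in $K$ iterations is $\delta_{K+1}<1/\sqrt{K+1}$ (Mo, 2015). Zhang (2011) showed that a constant bound suffices if $30K$ iterations are allowed, and Wang and Shim (2016) reduced this number. Chen, Liu and Chen (2022) proved that $\lfloor\alpha K\rfloor$ iterations suffice when $\delta_{K+\lfloor\alpha K\rfloor}\le\delta$, where
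$$\alpha=\frac{4(1+\delta_1)}{1-\delta}\ln\frac2{1-\delta}.\tag{2}$$
Their proof has two parts. The Wielandt inequality bounds the residual from below, with the factor $1-\delta^2$. Orthogonality shows that a large selected correlation forces a large decrease of the residual. The second part needs the choice and the refit to use the same inner product.

It is natural to ask whether the theorem can be improved by dropping this requirement. Two measures of the quality of $\Psi$ are
$$\theta_s=\max_{|S|\le s}\|\Psi_S^*\Phi_S-I\|,\qquad \eta_s=\max_{|S|\le s}\|\Psi_S^*\Phi_S-\Phi_S^*\Phi_S\|.\tag{3}$$
The first is the restricted biorthogonality constant of Lee, Bresler and Junge (2013). They showed that suitably modified versions of CoSaMP, subspace pursuit and iterative hard thresholding remain guaranteed when $\theta_{O(K)}$ is a small constant. The second measures the departure from ordinary OMP.

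In this paper we show that the linear iteration bound admits no such improvement, and we find what replaces it. An arbitrarily small constant error costs a factor $\ln^2K$ in the worst case. The Wielandt factor $1-\delta^2$ marks exactly where uniform iteration bounds cease to exist.

We use the following notation. Put $T=\operatorname{supp}(x)$ and $\Gamma^k=T\setminus T^k$. A subscript set restricts a vector to those entries or a matrix to those columns. Norms are Euclidean or spectral, and $P_S$ is the orthogonal projection onto the span of $\Phi_S$. Throughout, $0\le\delta<1$ and
$$\kappa=\frac{1+\delta}{1-\delta},\qquad \Lambda(\sigma)=(1-\sigma^{2/3})^{-3}\quad(0\le\sigma<1),\qquad \Delta_N=\frac32+\frac{\ln N}{\pi}.$$

## 2. Main results

Let $N(K,\delta,\theta)$ be the least $N$ with the following property. In all dimensions, whenever $\delta_{K+N}\le\delta$ and $\theta_{K+N}\le\theta$, the algorithm recovers every $K$-sparse signal within $N$ iterations, however ties are broken. The value is $\infty$ if there is no such $N$. Define $N'(K,\delta,\eta)$ in the same way, with $\eta_{K+N}\le\eta$ as the second condition.

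**Theorem 2.1.** *Let $0<\theta<1$.*

*(a) For every $K\ge2$, $N(K,\delta,\theta)$ is finite if and only if $\delta^2+\theta^2<1$.*

*(b) Fix $\delta$ and $\sigma_0<1$, and put $\sigma=\theta/\sqrt{1-\delta^2}$. As $K\to\infty$, uniformly over $0<\sigma\le\sigma_0$,*
$$1-o(1)\le\frac{N(K,\delta,\theta)}{K\,[\,1+\kappa(\theta\ln K/\pi)^2\,]}\le\Lambda(\sigma)+o(1).\tag{4}$$

**Theorem 2.2.** *If $\delta+\eta\ge1$, then $N'(K,\delta,\eta)=\infty$ for every $K\ge1$. If $\eta_0<1-\delta$, there is $C=C(\delta,\eta_0)$ such that, for all $K\ge2$ and $0\le\eta\le\eta_0$,*
$$\frac{K}{4\pi^2}(1+\eta^2\ln^2K)\le N'(K,\delta,\eta)\le CK(1+\eta^2\ln^2K).\tag{5}$$

**Remark 2.1 (Sharpness of the theorems).** Since $\Lambda(\sigma)\to1$ as $\sigma\to0$, the ratio in (4) tends to $1$ whenever $\delta$ is fixed, $K\to\infty$ and $\theta\to0$. For example, if $\theta\ln K\to\tau<\infty$, then
$$\frac{N(K,\delta,\theta)}K\longrightarrow1+\frac{1+\delta}{1-\delta}\cdot\frac{\tau^2}{\pi^2}.$$
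For fixed $\theta$, (4) gives the order $K\ln^2K$, but gives the leading constant only within the factor $\Lambda(\sigma)$. By (5), a linear bound such as (2) tolerates errors of order $1/\ln K$ and no more. The lower bound in (5) holds already for $\Phi=I$.

**Remark 2.2 (Two inner products).** The examples behind Theorem 2.1 and (5) have $\Psi=M\Phi$ with $M$ positive definite. Then $\theta_s$ is the restricted isometry constant of $M^{1/2}\Phi$. The theorem of Chen et al. (2022) gives a linear count if both steps use the Euclidean inner product, and also if both use the inner product defined by $M$. Only the mixture loses linearity. After multiplying (1) by $M^{1/2}$, the mixture becomes OMP with exact correlations and a weighted least squares refit.

The condition $\delta^2+\theta^2<1$ says that the two Wielandt angles, $\arcsin\delta$ and $\arcsin\theta$, add up to less than a right angle.

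**Remark 2.3 (Relation to earlier work).** Schnass and Vandergheynst (2008) study Table 1 for $K$ iterations under coherence conditions. Lee et al. (2013) replace the orthogonal projection by an oblique one. Ding, Chen and Gu (2013) treat perturbations of the measurement matrix and of the data. Cohen, Dahmen and DeVore (2017) obtain a linear count for weak OMP, where the selected column has a fixed fraction of the largest true correlation. Our model does not guarantee such a fraction. Somani et al. (2018) give lower bounds for ordinary OMP in terms of the condition number. We know of no published iteration bound for Table 1 under constant bounds on (3).

The logarithm comes from the classical phenomenon of Rademacher (1922) and Menchoff (1923) for partial sums of orthogonal series. We use it in the form of triangular truncation, with the Hilbert matrix as the extremal example (Kwapień & Pełczyński, 1970). The constant $1/\pi$ for triangular truncation is due to Angelos, Cowen and Narayan (1992); see also Mathias (1993). We prove the version that we need.

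## 3. Proof of the main theorems

### 3.1. Preliminaries

Assume that $\delta_{K+N}\le\delta$ and that $x$ has not been recovered within $N$ iterations. Then $\Gamma^k\ne\emptyset$ for $k\le N$. Put
$$S=T\cup T^N,\qquad H=\Phi_S^*\Phi_S,\qquad G=\Psi_S^*\Phi_S,$$
and, for $0\le k<N$,
$$z^k=(x-\hat x^k)_S,\qquad c^k=Gz^k=\Psi_S^*r^k,\qquad \mu_k=|c^k_{t^{k+1}}|.$$
The vector $z^k$ agrees with $x$ on $\Gamma^k$ and vanishes outside $T^k\cup\Gamma^k$. The normal equations say that $Hz^k$ vanishes on $T^k$. The selection rule gives $|c_i^k|\le\mu_k$ for $i\in\Gamma^k$. Since $r^k=(I-P_{T^k})\Phi_{\Gamma^k}x_{\Gamma^k}$, we also have
$$\|r^k\|^2\le(1+\delta)\|x_{\Gamma^k}\|^2.\tag{6}$$

The first assertion below is the counterpart, for coefficients, of the Wielandt estimate (16) of Chen et al. (2022).

**Lemma 3.1.** *We have $(1-\delta^2)\|z^k\|^2\le\|x_{\Gamma^k}\|^2$. Moreover,*
$$\|c^k_{\Gamma^k}-x_{\Gamma^k}\|\le\sigma\|x_{\Gamma^k}\|\tag{7}$$
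*holds with $\sigma=\theta/\sqrt{1-\delta^2}$ if $\theta_{K+N}\le\theta$, and with $\sigma=\delta+\eta$ if $\eta_{K+N}\le\eta<1-\delta$.*

*Proof.* Write $z=z^k$, $c=c^k$ and $\Gamma=\Gamma^k$. On $T^k$ the vector $(H-I)z$ equals $-z$, so $\|z_{T^k}\|\le\delta\|z\|$. As $\|z\|^2=\|z_{T^k}\|^2+\|x_\Gamma\|^2$, the first assertion follows. The first case of (7) then follows from $c_\Gamma-x_\Gamma=((G-I)z)_\Gamma$.

For the second case, add to $(H-I)z$ the part of $(G-H)z$ supported on $\Gamma$. The sum has norm at most $(\delta+\eta)\|z\|$. It equals $-z$ on $T^k$ and $c-x$ on $\Gamma$. Hence
$$\|c_\Gamma-x_\Gamma\|^2+\|z_{T^k}\|^2\le(\delta+\eta)^2\big(\|x_\Gamma\|^2+\|z_{T^k}\|^2\big),$$
and (7) follows because $\delta+\eta<1$. ∎

For the examples we prescribe real symmetric $n\times n$ matrices $H$ and $G$, with $H$ positive definite, and take
$$\Phi=H^{1/2},\qquad\Psi=\Phi^{-1}G.\tag{8}$$
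Then $\Phi^*\Phi=H$ and $\Psi^*\Phi=G$. Bounds on $\|H-I\|$, $\|G-I\|$ and $\|G-H\|$ therefore bound $\delta_s$, $\theta_s$ and $\eta_s$ for every $s$. Also $\Psi=M\Phi$ with $M=\Phi^{-1}G\Phi^{-1}$, which is positive definite whenever $G$ is.

### 3.2. Main idea

A wrong choice may leave the residual unchanged, so it cannot be charged to a decrease of $\|r^k\|$. Instead we use the fact that the residuals are the tails of one orthogonal series. Each wrong column tests this series at the moment it is chosen. Testing at different moments gains at most a logarithm, and a Hilbert matrix attains that gain. The theorems rest on three propositions.

**Proposition 3.1.** *Suppose that $\delta_{K+N}\le\delta$. Every $K$-sparse signal is recovered within $N$ iterations in each of the following cases.*

*(a) $\theta_{K+N}\le\theta$, $\ \sigma=\theta/\sqrt{1-\delta^2}<1$, and $N\ge K+\kappa\Lambda(\sigma)\theta^2\Delta_N^2K$.*

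*(b) $\eta_{K+N}\le\eta$, $\ \sigma=\delta+\eta<1$, and $N>\kappa\Lambda(\sigma)(1+\eta\Delta_N)^2K$.*

**Proposition 3.2.** *Let $0<\theta<1$ and let $q,J$ be positive integers. For $0\le j<J$ put*
$$\beta_j=\frac{(\kappa-1)(J-j)}{J+(\kappa-1)j},\qquad a_j=\frac{\ln(2(J-j)+1)+\beta_j\ln(2j+1)}{\pi}.$$
*There are a pair (8) with $\|H-I\|\le\delta$ and $\|G-I\|\le\theta$, and a $qJ$-sparse signal, for which recovery takes at least*
$$(q-1)J+q\theta^2\sum_{j=0}^{J-1}a_j^2\tag{9}$$
*iterations.*

**Proposition 3.3.** *Let $p$ be any positive integer.*

*(a) If $0<\theta<1$ and $\delta^2+\theta^2\ge1$, there are a pair (8) with $\|H-I\|\le\delta$ and $\|G-I\|\le\theta$, and a 2-sparse signal, for which recovery takes $p+2$ iterations.*

*(b) If $\delta+\eta\ge1$, there are a pair (8) with $\|H-I\|\le\delta$ and $\|G-H\|\le\eta$, and a 1-sparse signal, for which recovery takes $p+1$ iterations.*

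We deduce the theorems in four steps.

**Step 1: finiteness.** Since $\Delta_N^2=o(N)$, Proposition 3.1(a) applies for large $N$ when $\delta^2+\theta^2<1$. Together with Proposition 3.3, this proves Theorem 2.1(a) and the first assertion of Theorem 2.2.

**Step 2: the upper bound in (4).** Fix $\epsilon>0$ and take
$$N=\big\lceil K+(1+\epsilon)^2\kappa\Lambda(\sigma)K(\theta\ln K/\pi)^2\big\rceil.$$
Uniformly in $\sigma\le\sigma_0$ we have $N=O(K\ln^2K)$. Thus $\Delta_N\le(1+\epsilon)(\ln K)/\pi$ for large $K$, and Proposition 3.1(a) applies. Now use $\Lambda(\sigma)\ge1$ and let $\epsilon\to0$.

**Step 3: the lower bound in (4).** Apply Proposition 3.2 with $q=\lceil\ln K\rceil$ and $J=\lfloor K/q\rfloor$. Then $qJ\le K$, both $qJ$ and $(q-1)J$ are asymptotic to $K$, and $\ln J\sim\ln K$. For $\epsilon J\le j\le(1-\epsilon)J$,
$$a_j\ge(1+\beta_j)\frac{\ln(\epsilon J)}\pi,\qquad 1+\beta_j=\frac{\kappa}{1+(\kappa-1)j/J}.$$
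We have
$$\int_0^1\frac{\kappa^2\,ds}{(1+(\kappa-1)s)^2}=\kappa.$$
Passing to Riemann sums and then letting $\epsilon\to0$ gives
$$\sum_ja_j^2\ge(1-o(1))\,\kappa J(\ln J/\pi)^2.$$
This error term does not involve $\theta$. Substitution in (9) proves the bound.

**Step 4: the estimate (5).** Clearly $N'\ge K$. For $\eta>0$, apply Proposition 3.2 with $\delta=0$, $\theta=\eta$, $q=1$ and $J=K$. Here $H=I$, so $\|G-H\|\le\eta$. Since $a_j\ge(\ln K)/\pi$ for $j\le K/2$, we obtain $N'\ge K\eta^2\ln^2K/(2\pi^2)$. The average of the two bounds gives the left side of (5).

For the right side, take $N=\lceil C_0K(1+\eta^2\ln^2K)\rceil$ with $C_0\ge1$. Then $\ln N\le\ln(2C_0)+2\ln K$, and so
$$(1+\eta\Delta_N)^2\le2(3+\ln C_0)^2(1+\eta^2\ln^2K).$$
Proposition 3.1(b) applies once $C_0>2\kappa\Lambda(\delta+\eta_0)(3+\ln C_0)^2$. We may take $C=2C_0$. ∎

### 3.3. Proof of Proposition 3.1

Suppose that recovery fails, and use the notation of Section 3.1. In both cases (7) holds with $\sigma<1$. Hence $c^k_{\Gamma^k}\ne0$ and $\mu_k>0$. Define
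$$\nu_k=\min_{l\le k}\mu_l,\qquad d^k=r^k-r^{k+1}\ \ (k<N-1),\qquad d^{N-1}=r^{N-1}.$$
The vectors $d^k$ are pairwise orthogonal, because the projections $P_{T^k}$ are nested. Also $r^k=\sum_{l\ge k}d^l$.

We need two inequalities, proved in the Appendices. The first is
$$Q:=\sum_{k=0}^{N-1}\frac{\|d^k\|^2}{\nu_k^2}\le(1+\delta)\Lambda(\sigma)K.\tag{10}$$
The second states that every matrix $D$ indexed by $S\times S$ satisfies
$$\sum_{k=0}^{N-1}\frac{|(Dz^k)_{t^{k+1}}|^2}{\nu_k^2}\le\frac{\|D\|^2\Delta_N^2}{1-\delta}\,Q.\tag{11}$$

In case (a), at least $N-K+1$ of the chosen indices lie outside $T$. If $t^{k+1}\notin T$, then $z^k$ vanishes at $t^{k+1}$, so
$$|((G-I)z^k)_{t^{k+1}}|=\mu_k\ge\nu_k.$$
Each such iteration contributes at least $1$ to (11) with $D=G-I$. Therefore
$$N-K+1\le\kappa\Lambda(\sigma)\theta^2\Delta_N^2K,$$
contrary to the assumption.

In case (b), $r^{k+1}$ is orthogonal to $\phi_{t^{k+1}}$. Thus, for all $k<N$,
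$$|(Hz^k)_{t^{k+1}}|=|\phi_{t^{k+1}}^*d^k|\le\sqrt{1+\delta}\,\|d^k\|.$$
Write $G=H+(G-H)$. Minkowski's inequality and (11) give
$$\sqrt N\le\Big(\sum_k\frac{\mu_k^2}{\nu_k^2}\Big)^{1/2}\le\Big(\sqrt{1+\delta}+\frac{\eta\Delta_N}{\sqrt{1-\delta}}\Big)\sqrt Q\le\frac{1+\eta\Delta_N}{\sqrt{1-\delta}}\sqrt Q.$$
By (10), $N\le\kappa\Lambda(\sigma)(1+\eta\Delta_N)^2K$, again a contradiction. ∎

### 3.4. Proof of Proposition 3.2

**The least squares geometry.** Let $T=\{1,\dots,qJ\}$, divided into consecutive blocks $T_1,\dots,T_J$ of length $q$. Put $u_l=\mathbf 1_{T_l}/\sqrt q$ and
$$H_0=(1-\delta)I+\frac{2\delta}{qJ}\mathbf 1\mathbf 1^*.$$
The eigenvalues of $H_0$ belong to $\{1-\delta,1+\delta\}$.

Suppose that the signal $\mathbf 1$ is fitted on the first $j$ blocks with Gram matrix $H_0$. Its error $\zeta^j$ equals $1$ on the remaining blocks and $-\beta_j$ on the fitted ones. Indeed, the normal equations reduce to
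$$-(1-\delta)\beta_j+\frac{2\delta}{J}(J-j-j\beta_j)=0.$$

**The wrong columns.** For $0\le j<J$ define
$$b_j=\sum_{l=1}^J\frac{u_l}{\pi(l-j-1/2)}.$$
For integers $h$,
$$\frac1{\pi(h+1/2)}=\frac1{2\pi}\int_0^{2\pi}(-\mathrm ie^{\mathrm it/2})e^{\mathrm iht}\,dt.$$
The coefficients of the $b_j$ therefore form a submatrix of a unitary multiplication operator. Since the $u_l$ are orthonormal, $\sum_jb_jb_j^*\le I$.

Furthermore, $b_j^*\zeta^j=\sqrt q\,A_j$, where
$$A_j=\frac1\pi\sum_{l>j}\frac1{l-j-1/2}+\frac{\beta_j}\pi\sum_{l\le j}\frac1{j+1/2-l}\ge a_j>0.$$
Here we used $\sum_{h=0}^{s-1}(h+1/2)^{-1}\ge\ln(2s+1)$.

Put $p_j=\lceil q\theta^2A_j^2\rceil-1$. Introduce disjoint sets $W_j$ of $p_j$ new indices, with union $W$. Let $B$ be the $W\times T$ matrix whose rows indexed by $W_j$ all equal $\theta b_j^*/\sqrt{p_j}$. Empty groups are omitted. Then $B^*B\le\theta^2I$. On $T\cup W$ take
$$H=\begin{pmatrix}H_0&0\\0&I\end{pmatrix},\qquad G=\begin{pmatrix}I&B^*\\B&I\end{pmatrix}.$$
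These satisfy $\|H-I\|\le\delta$ and $\|G-I\|\le\theta$.

**The run.** Let $x_i=1+\epsilon(qJ-i)$ on $T$ and $x=0$ on $W$, with $\epsilon>0$ small. Since $H$ is block diagonal, the error $z=x-\hat x^k$ vanishes on $W$ and depends only on $T^k\cap T$. The correlation of an unselected $i\in T$ is therefore exactly $x_i$. So the correct indices are chosen in the order $1,2,\dots,qJ$.

Consider any moment when $T^k\cap T=T_1\cup\dots\cup T_j$, with $0\le j<J$. As $\epsilon\to0$, the correlation of each index in $W_j$ tends to
$$\frac{\theta\sqrt q\,A_j}{\sqrt{p_j}}>1,$$
while those of the remaining correct indices tend to $1$. There are finitely many $j$, so one sufficiently small $\epsilon$ works for all of them. Every index of $W_j$ is then chosen before the first index of $T_{j+1}$.

Thus all of $W$ is chosen before the last correct index. Recovery takes $qJ+\sum_jp_j$ iterations, which is at least (9). ∎

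**Remark 3.1 (Extent of the failure).** Take $\delta=0$, $q=1$ and $J=K$. Finding $j\le K/2$ correct indices requires at least $j(\theta\ln K/\pi)^2$ iterations. For fixed $c$ and $\theta$, a budget of $cK$ iterations therefore finds only $O(K/\ln^2K)$ of the $K$ nearly equal coefficients.

### 3.5. Proof of Proposition 3.3

**(a)** By decreasing $\delta$, we may assume that $\delta^2+\theta^2=1$. Take $n=p+2$, $x=(2,1,0,\dots,0)^{\top}$ and
$$H=\begin{pmatrix}\theta^2&-\delta\theta\\-\delta\theta&1+\delta^2\end{pmatrix}\oplus I_p.$$
The first block has trace $2$ and determinant $1-\delta^2$, so $\|H-I\|=\delta$. Whenever index $1$ has been chosen and index $2$ has not, the error is
$$z=(\delta/\theta,1,0,\dots,0)^{\top},\qquad\|\theta z\|=1.$$
Put
$$v=\Big(0,-\cos\epsilon,\frac{\sin\epsilon}{\sqrt p},\dots,\frac{\sin\epsilon}{\sqrt p}\Big)^{\top},\qquad U=I-2\frac{(\theta z-v)(\theta z-v)^*}{\|\theta z-v\|^2},\qquad G=I+\theta U.$$
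The reflection $U$ maps $\theta z$ to $v$. Hence $\|G-I\|=\theta$ and $Gz=z+v$.

At $\epsilon=0$, direct calculation gives
$$Gx=(2+2\theta^2-\delta\theta,\ \delta^2-2\delta\theta,\ 0,\dots,0)^{\top}.$$
The first entry is at least $3/2$ and the second has modulus at most $1$. So index $1$ is chosen first for all small $\epsilon>0$.

After that, index $2$ has correlation $1-\cos\epsilon$, and each of the last $p$ indices has correlation $(\sin\epsilon)/\sqrt p$. The latter is larger when $\tan(\epsilon/2)<1/\sqrt p$. Hence index $2$ is chosen last.

**(b)** By decreasing $\eta$, we may assume that $\eta=1-\delta$. Take $x=e_1$, $H=(1-\delta)\oplus I_p$ and $G=H+\eta U$, where $U$ is the reflection mapping $e_1$ to
$$\Big(-\cos\epsilon,\frac{\sin\epsilon}{\sqrt p},\dots,\frac{\sin\epsilon}{\sqrt p}\Big)^{\top}.$$
Until index $1$ is chosen, the error equals $e_1$. Index $1$ has correlation $\eta(1-\cos\epsilon)$, and every other index has correlation $\eta(\sin\epsilon)/\sqrt p$. For small $\epsilon>0$, index $1$ is chosen last. ∎

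**Remark 3.2 (Undersampled examples).** When $\delta$ and $\theta$ (or $\eta$) are positive, the examples can have arbitrarily small $m/n$. Replace the pair by $\Phi\oplus\Phi_0$ and $\Psi\oplus\Phi_0$. Here $\Phi_0$ is a wide matrix with sufficiently small isometry constant at the required order, such as a typical Gaussian matrix (Baraniuk et al., 2008). The added columns have zero correlation throughout, so the run is unchanged.

## 4. Conclusion

The linear iteration bound of Chen et al. (2022) depends on using one inner product in both steps of OMP. For fixed $\delta$, it survives correlation errors of restricted norm $O(1/\ln K)$ and no larger order. For fixed $\delta$ and $\theta\in(0,1)$, the worst-case count has order $K\ln^2K$ if $\theta^2<1-\delta^2$, and is infinite otherwise for every $K\ge2$. The leading term is determined exactly as $K\to\infty$ and $\theta\to0$.

The exact leading constant for fixed $\theta$ remains open. The superlinear examples have $\Psi\ne\Phi$, so they do not decide the best constant in (2) for ordinary OMP.

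## Appendices

### Appendix 1. Proof of (10)

We may assume that $\sigma>0$, since the case $\sigma=0$ follows by letting $\sigma$ decrease to zero. Put $a=\sigma^{2/3}$ and $\nu_{-1}=\infty$. Since $\|r^k\|^2=\sum_{l\ge k}\|d^l\|^2$, summation by parts gives
$$Q=\sum_{k=0}^{N-1}\|r^k\|^2(\nu_k^{-2}-\nu_{k-1}^{-2})=\sum_{k=0}^{N-1}\int_{\nu_k}^{\nu_{k-1}}\|r^k\|^2\,\frac{2\,d\mu}{\mu^3}.\tag{A1}$$
Only indices with $\nu_k<\nu_{k-1}$ contribute, and for these $\nu_k=\mu_k$.

Fix such a $k$ and a number $\mu\ge\mu_k$. Let
$$L=\{i\in\Gamma^k:(1-a)|x_i|\ge\mu\}.$$
For $i\in L$ we have $|c_i^k-x_i|\ge|x_i|-\mu\ge a|x_i|$. By (7),
$$\|x_L\|^2\le\frac{\sigma^2}{a^2}\|x_{\Gamma^k}\|^2=a\|x_{\Gamma^k}\|^2.$$
Thus $(1-a)\|x_{\Gamma^k}\|^2\le\|x_{\Gamma^k\setminus L}\|^2$. With (6), this yields
$$\|r^k\|^2\le\frac{1+\delta}{1-a}\sum_{i\in T:\ (1-a)|x_i|<\mu}|x_i|^2.$$
The right side does not depend on $k$, and the intervals in (A1) do not overlap. Therefore
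$$Q\le\frac{1+\delta}{1-a}\sum_{i\in T}|x_i|^2\int_{(1-a)|x_i|}^\infty\frac{2\,d\mu}{\mu^3}\le\frac{(1+\delta)K}{(1-a)^3}.\qquad∎$$

### Appendix 2. Proof of (11)

We use a weighted form of the triangular truncation bound.

**Lemma A.1.** *Let $\nu_0\ge\dots\ge\nu_{N-1}>0$ and let $A$ be an $N\times N$ matrix. Put $\widetilde A_{kl}=(\nu_l/\nu_k)A_{kl}$ for $l\ge k$, and $\widetilde A_{kl}=0$ otherwise. Then $\|\widetilde A\|\le\Delta_N\|A\|$.*

*Proof.* Multiplying the entries of a matrix by $e^{\mathrm i(f_k+g_l)}$, with $f_k,g_l$ real, preserves its norm. Put $s_k=\ln\nu_k$. Since
$$e^{-|s_k-s_l|}=\int_{-\infty}^\infty e^{\mathrm i\xi(s_k-s_l)}\frac{d\xi}{\pi(1+\xi^2)},$$
entrywise multiplication by $e^{-|s_k-s_l|}$ does not increase the norm. This factor equals $\nu_l/\nu_k$ for $l\ge k$. It remains to bound entrywise multiplication by $\mathbf 1_{l\ge k}$.

Let $\omega_j=(2j+1)\pi/(2N)$. For integers $|h|<N$,
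$$\mathbf 1_{h\ge0}=\frac12+\frac1{2N}\sum_{j=0}^{N-1}\frac{\sin((2h+1)\omega_j)}{\sin\omega_j}.\tag{A2}$$
For $h\ge0$, expand the quotient as $1+2\sum_{s=1}^h\cos(2s\omega_j)$ and use $\sum_j\cos(2s\omega_j)=0$ for $0<s<N$. For $h<0$, note that replacing $h$ by $-h-1$ changes the sign of the quotient.

With $h=l-k$, each numerator in (A2) is an average of two multipliers of the form $e^{\mathrm i(f_k+g_l)}$. Also $1/\sin\omega\le1/\omega+1/(\pi-\omega)$ on $(0,\pi)$, and $\pi-\omega_j=\omega_{N-1-j}$. The norm therefore increases by a factor of at most
$$\frac12+\frac1{2N}\sum_j\frac1{\sin\omega_j}\le\frac12+\frac2\pi\sum_{j=0}^{N-1}\frac1{2j+1}\le\frac12+\frac{2+\ln(2N)}\pi\le\Delta_N.\qquad∎$$

To prove (11), put $w^l=d^l/\|d^l\|$, or $w^l=0$ if $d^l=0$. Let $\Phi_S^+$ be the pseudo-inverse of $\Phi_S$, and define
$$A_{kl}=(D\Phi_S^+w^l)_{t^{k+1}},\qquad0\le k,l<N.$$
The indices $t^{k+1}$ are distinct, the nonzero $w^l$ are orthonormal, and $\|\Phi_S^+\|\le(1-\delta)^{-1/2}$. Hence $\|A\|\le\|D\|/\sqrt{1-\delta}$.

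Since $z^k=\Phi_S^+r^k=\sum_{l\ge k}\Phi_S^+d^l$, we have
$$\frac{(Dz^k)_{t^{k+1}}}{\nu_k}=\sum_{l\ge k}\frac{\nu_l}{\nu_k}A_{kl}\,\frac{\|d^l\|}{\nu_l}.$$
The right side is the $k$th entry of $\widetilde A$ applied to a vector of squared norm $Q$. Lemma A.1 now gives (11). ∎
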